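# Wide Graph Neural Networks Train to the Weisfeiler-Leman Limit in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks can represent every labelling of a graph that the Weisfeiler-Leman (WL) test permits. We prove that Gradient Descent finds such a representation in polynomial time, on every graph and for every number of message passing rounds. The network consists of linear aggregation, ReLU and Layer Normalization, with logarithmically many node-wise layers per round. Its weights start as independent standard Gaussians, and all of them are trained with one step size.

The proof identifies the tangent kernel. At polynomial width, and throughout training, it is close to a multiple of the kernel that tests whether two nodes have the same WL colour. Nothing is assumed about the spectrum of the adjacency matrix or of the kernel. For general features and edge weights, the size of the network is polynomial in their bit length. To our knowledge this is new even for Fully-Connected Nets, where existing guarantees are polynomial in the inverse distance between inputs.

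## 1 Introduction

Graph Neural Networks (GNNs) compute the representation of a node by repeatedly aggregating over its neighbours (Kipf and Welling, 2017). Their expressive power is known exactly. With suitable weights, $L$ rounds distinguish the same nodes as $L$ rounds of the WL test (Morris et al., 2019; Xu et al., 2019). This does not say whether training finds such weights. Guarantees for the optimization of GNNs are among the open challenges collected by Morris et al. (2024).

The main tool for such guarantees is the Neural Tangent Kernel (NTK) of Jacot et al. (2018). Cobanoglu (2023) derives it for several GNNs for Node Regression/Classification and simulates three predictions: the loss vanishes, the weights move little, and the kernel stays constant. They are observed for the normalized adjacency matrix but not for the 0-1 matrix, and the spectrum of the kernel is left open. The usual hypothesis of a positive definite kernel fails on graphs, because nodes of equal colour give equal rows. Nodes of different colours can also have extremely close embeddings (Davidson and Dym, 2025).

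This work resolves these questions for GNNs with Layer Normalization. The main contributions are:

1. The tangent kernel is close to a multiple of the WL colour kernel, for arbitrary adjacency matrices and at a width polynomial in the depth (Theorem 3.2).
2. Gradient Descent reaches the smallest loss that the colours allow, for regression and for classification (Theorem 3.3).
3. Width and running time are polynomial in the number of nodes, the number of rounds and the bit length of the data (Corollary 3.4).

### 1.1 Notation

Superscripts on vectors and matrices index layers or rounds. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. The activation is $\sigma(z)=\max(z,0)$, and backpropagation uses $\dot\sigma(z)=\mathbf 1\{z>0\}$. We put
$$\chi=\frac{\pi}{\pi-1}\approx1.467.$$
Running time counts exact arithmetic operations, square roots and comparisons.

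### 1.2 Colour Refinement bounds Graph Neural Networks

There are $n$ nodes with features $x_v\in\mathbb R^d$. Round $t\in\{1,\dots,L\}$ aggregates with real $n\times n$ matrices $A^{t,1},\dots,A^{t,R}$.

**Definition 1.1 (Colours).** The signature of $v$ in round $0$ is $s^0_v=x_v$. The colour of $v$ in round $t$ is the unit vector $s_v^t/|s_v^t|$. For $t\ge1$, the signature has one entry for each $r\le R$ and each colour $b$ of round $t-1$:
$$s^t_v(r,b)=\sum_{w\text{ of colour }b}A^{t,r}_{vw}.$$
The colour kernel $\Omega^t\in\{0,1\}^{n\times n}$ indicates the pairs of nodes with equal colour in round $t$. The gap $\gamma$ is the smallest distance between two different colours of one round, capped at $1$.

We take all signatures to be nonzero, as normalization requires. This is automatic if all $x_v\neq0$ and each round contains a nonnegative matrix with no zero row.

The main example has one-hot features and the two matrices $(I,A)$ in each round, where $A$ is the 0-1 adjacency matrix. The identity prevents different signatures from being proportional, so the colours are exactly the WL colours. Every $L$-round message passing network is constant on them (Morris et al., 2019; Xu et al., 2019). The definition also covers the Kipf-Welling matrix, pairs $(I,\text{Laplacian})$ and convolutions, whose matrices are shifts. The case $L=0$ gives Fully-Connected Nets.

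Non-parallel integer vectors satisfy $|s|^2|s'|^2-\langle s,s'\rangle^2\ge1$, so their directions are at least $1/(|s||s'|)$ apart. If all entries of the features and matrices are integers of absolute value at most $2^{\mathsf b}$, then
$$\gamma\ge4^{-\mathsf b}/\max(d,Rn^2).\tag{1}$$
A common denominator does not change the colours, so (1) also applies to fixed-point data.

## 2 Related Work

The Graph NTK was introduced by Du et al. (2019a), and Cobanoglu (2023) gives node-level formulas for general adjacency matrices. Huang et al. (2022) show that it degenerates with depth. Convergence of Gradient Descent has been proved for linear GNNs (Xu et al., 2021; Patel et al., 2025), under Gaussian input models (Awasthi et al., 2021), and for one aggregation layer with separated data (Qin et al., 2023). We know of no earlier polynomial guarantee for training all layers of a deep nonlinear GNN on arbitrary graphs.

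Small networks that match the WL test are constructed by Aamand et al. (2022) and Amir et al. (2023), without training. Davidson and Dym (2025) show that the separation achieved by random sum-based networks deteriorates with depth. They also give examples on which standard GNNs fail to train in experiments. Their remedy changes the aggregation, while ours keeps it linear.

For Fully-Connected Nets, Du et al. (2019b) need a width polynomial in the inverse of the smallest kernel eigenvalue. Allen-Zhu et al. (2019) and Zou and Gu (2019) need a width polynomial in $1/\gamma$. Both quantities can be exponential in the bit length.

Two ideas in our proof come from earlier work. The first is that a centered and normalized activation makes inputs orthogonal as depth grows. Agarwal et al. (2021), the closest work in method, prove this for the kernels of Fully-Connected Nets; see also Xiao et al. (2020) and Joudaki et al. (2023). Gradients grow exponentially in this regime. As far as we know, these works give no width polynomial in the depth for training all layers.

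The second idea is to control layer Jacobians and changes of ReLU gates through sparse vectors, following Allen-Zhu et al. (2019). Our main new step shows that derivatives keep one exact growth rate through arbitrarily many aggregations. This makes perturbation theory possible at polynomial width despite the exponential growth.

## 3 Wide Normalized Graph Neural Networks

### 3.1 Recap: Fully-Connected Deep Nets

For a wide network, the speed of Gradient Descent is governed by the condition number of the NTK. Without normalization this number can be exponential in the bit length.

Take a ReLU network with $D$ hidden layers and no biases, and two unit inputs at angle $\alpha\le1$. An infinitely wide ReLU layer does not increase the angle. Comparing the terms of the NTK recursion therefore gives
$$\Theta_{12}/\Theta_{11}\ge\cos\alpha\,(1-\alpha/\pi)^D\ge1-D\alpha.$$
The condition number is at least $1/(D\alpha)$. On a graph, small angles need not be present in the input, since every aggregation can create them.

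### 3.2 Normalized Graph Neural Networks

Let $P=I_m-\frac1m\mathbf 1\mathbf 1^T$ and
$$\phi(z)=\frac{P\sigma(z)}{|P\sigma(z)|},$$
with $\phi(z)=0$ if the denominator vanishes. Then $\sqrt m\,\phi$ is ReLU followed by Layer Normalization (Ba et al., 2016) without affine parameters. The remaining factor $1/\sqrt m$ is the usual NTK scaling.

**Definition 3.1 (Normalized GNN).** Let $K$ be even. The network has $D=(L+1)K$ hidden layers of width $m$, grouped into blocks $0,\dots,L$ of $K$ layers. The input to layer $j$ is
$$u_v^j=\begin{cases}x_v,&j=1,\\ \operatorname{concat}_{r\le R}\sum_wA^{t,r}_{vw}h_w^{j-1},&j=tK+1,\ 1\le t\le L,\\ h_v^{j-1},&\text{otherwise.}\end{cases}$$
We set $z_v^j=W^ju_v^j$ and, for $j\le D$, $h_v^j=\phi(z_v^j)$. The output is $F_v=z_v^{D+1}\in\mathbb R^p$. The parameters are $\theta=(W^1,\dots,W^{D+1})$, and all entries of the initialization $\theta_0$ are independent $N(0,1)$.

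For every $\theta$, the output is constant on the colours of round $L$ (Section A.1). Let $J(\theta)$ be the backpropagated Jacobian of $(F_v)_v$. All results hold under the size condition
$$q\ge\max(2,n,L,p),\qquad K\ge C_1\log(q/\gamma),\qquad m\ge(qD)^{C_1}.\tag{2}$$
Here $C_1$ is a large absolute constant, and $q$ is a free parameter that sets the accuracy.

#### 3.2.1 Gaussian Process

Given the hidden weights, the initial output is Gaussian with covariance $(\langle h_v^D,h_w^D\rangle)_{vw}\otimes I_p$.

**Theorem 3.1 (Gaussian Process).** Assume (2). With probability at least $1-1/q$, we have $|\langle h_v^D,h_w^D\rangle-\Omega^L_{vw}|\le1/q$ for all $v,w$.

The proof is given in A.3.

#### 3.2.2 Graph Neural Tangent Kernel

**Theorem 3.2 (Tangent kernel).** Assume (2), and let $\mathcal B=\{\theta:|\theta-\theta_0|\le q\chi^{-D/2}\}$. With probability at least $1-1/q$, for all $\theta,\theta'\in\mathcal B$, every entry of
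$$\frac{J(\theta)J(\theta')^T}{\pi\chi^D}-\Omega^L\otimes I_p$$
has absolute value at most $1/q$.

The bound holds at all larger widths, so it passes to the infinite width limit. The proof is given in A.4–A.6.

*Sketch.* A node-wise layer multiplies the squared norm of a derivative by about $\chi$. An aggregation could contribute a further factor as large as $n$, which would accumulate to $n^L$. However, each block makes the derivatives of different colours almost orthogonal. The next aggregation then scales derivatives and features equally, and normalization cancels the factor. After division by the common growth rate, all products of layer Jacobians are polynomially bounded. They are also very small between sparse vectors, so the few gates that change in training have little effect.

### 3.3 Gradient Descent for Node Regression/Classification

Let $S$ be any set of training nodes, with labels $Y=(y_v)_{v\in S}$ and loss $\mathcal L(\theta)=\sum_{v\in S}\ell(F_v,y_v)$. Let $\mathcal L^*$ be the infimum of this loss over all predictions that are constant on the colours of round $L$. No choice of width or weights goes below $\mathcal L^*$.

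Let $N\in[1,n]$ bound the number of training nodes of any one colour; $N=n$ is always allowed. All layers are trained by
$$\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k),\qquad\eta=\frac1{2\pi N\chi^D}.$$

**Theorem 3.3 (Global convergence).** Assume (2). There is an absolute constant $C_2$ such that the following hold with probability at least $1-2/q$.

(a) Let $\ell(f,y)=\frac12|f-y|^2$ and $q\ge C_2(np+|Y|)$. Then all iterates lie in $\mathcal B$, and
$$\mathcal L(\theta_k)-\mathcal L^*\le\Big(1-\frac1{4N}\Big)^k\big(\mathcal L(\theta_0)-\mathcal L^*\big).$$
Moreover $\mathcal L(\theta_0)\le|Y|^2+9np\log q$.

(b) Let $\ell$ be the softmax cross-entropy, $0<\delta\le1$ and $q\ge(2np/\delta)^{C_2}$. Then $\mathcal L(\theta_k)\le\mathcal L^*+\delta$ for $k=\lceil\sqrt q\rceil$.

The proof is given in A.7. Combining part (a) with (1) gives the following.

**Corollary 3.4 (Polynomial time).** Let all label entries lie in $[-1,1]$, let $0<\delta\le1$, and put $M=2np(L+1)$. With probability at least $0.99$, Gradient Descent brings the squared loss within $\delta$ of $\mathcal L^*$ in $O(n\log(M/\delta))$ steps, for networks of the following sizes.

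1. For an unweighted graph with one-hot features and matrices $(I,A)$, it suffices to take $K=O(\log M)$ and $m=M^{O(1)}$. Here $\mathcal L^*$ is the optimum over all $L$-round message passing networks. The choice $L=n$ gives the full power of the WL test.
2. For $\mathsf b$-bit features and matrices, it suffices to take $K=O(\mathsf b+\log(MdR))$ and $m=(MK)^{O(1)}$.

For a Fully-Connected Net with distinct inputs, append a constant coordinate to the features. Then $N=1$ and $\mathcal L^*=0$. The loss decays like $(3/4)^k$, at a width polynomial in $\log(1/\gamma)$ rather than in $1/\gamma$.

The trained network also has a guarantee on the whole graph.

**Corollary 3.5 (Transductive error).** Let $p=1$ and $y\in[0,1]^n$, and let $n_L$ be the number of colours of round $L$. Put each node in $S$ independently with probability $\nu$. Assume (2), $q\ge2C_2n$ and $N=n$. The limiting output $\hat F$ of Gradient Descent on the squared loss, clipped to $[0,1]$, satisfies
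$$\mathbb E\,\frac1n|\hat F-y|^2\le\min_{g\text{ constant on colours}}\frac1n|g-y|^2+\frac{n_L}{\nu n}+\frac2q.$$

In the main example, with bounded degrees, finitely many feature values and fixed $L$, the number $n_L$ is bounded. The network then competes with every $L$-round message passing algorithm as soon as $\nu n\to\infty$. The proof is given in A.8.

### 3.4 Graph Regression/Classification

Take the disjoint union of the training graphs and add one isolated readout node per graph, all with the same new feature. Append a round with two matrices: $I$, and the matrix that sums each graph into its readout node. Two readout nodes then have equal colours exactly when their graphs have equal colour histograms. By Theorem 3.3, Gradient Descent fits every labelling of the graphs that is consistent with $L$ rounds of the WL test.

The kernel can also share information between different colours. Give each block its own standard Gaussian readout matrix $\tilde W^t$, and define
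$$F_v=\sum_{t=0}^L\chi^{(L-t)K/2}\,\tilde W^th_v^{(t+1)K}.$$

**Corollary 3.6 (Subtree kernel).** For this readout, Theorem 3.2 holds with $\sum_{t=0}^L\Omega^t$ in place of $\Omega^L$, and with error and failure probability $(L+2)/q$.

In the main example, summing $\sum_t\Omega^t$ over the nodes of two graphs gives the WL subtree kernel of Shervashidze et al. (2011). The proof is given in A.8.

## 4 Discussion & Conclusion

For normalized GNNs, Gradient Descent attains the expressive power of the WL test in polynomial time. The three properties simulated by Cobanoglu (2023) hold for these networks, with zero loss replaced by the optimal value $\mathcal L^*$. The adjacency matrix enters only through the colours and through $\log(1/\gamma)$. Its norm and the signs of its eigenvalues play no role.

The result has limits. It concerns the kernel regime, and the exponent in the width is large. Each round uses logarithmically many node-wise layers. The step size is exponentially small in the depth, because it has the order of the inverse of the largest kernel eigenvalue. We have not analyzed rounding errors or run experiments. The theorems do not cover unnormalized networks, attention, or a constant number of layers per round.

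## A Appendix

Put $Q=qD$ and $\varepsilon=Q^{-4}$. The constants $C,c>0$ and those in $O(\cdot)$ are absolute and do not depend on $C_1$. We use three abbreviations.

- "poly" denotes a quantity bounded by $Q^C$.
- A quantity is *negligible* if it is at most $\mathrm{poly}\cdot m^{-c}$.
- An event is *overwhelming* if it fails with probability at most $\mathrm{poly}\cdot e^{-c\varepsilon^2m}$.

We have $\log Q\le3\log q+\log K$. Hence, for any prescribed $C$, a large enough $C_1$ ensures that $D\ge C$, that $K\ge C\log(Q/\gamma)$, and that each negligible quantity below is at most $Q^{-C}$. Note also that $Dn\sqrt\varepsilon\le1/Q$.

### A.1 Reduction to Colours

With $h=\phi(z)$, the backpropagated derivative of $\phi$ is
$$\dot\phi(z)=\frac{(P-hh^T)\operatorname{diag}\dot\sigma(z)}{|P\sigma(z)|}.\tag{3}$$
It satisfies $\dot\phi(z)z=0$ and $h^T\dot\phi(z)=0$. For $\lambda>0$ we have $\phi(\lambda z)=\phi(z)$ and $\dot\phi(\lambda z)=\dot\phi(z)/\lambda$.

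By induction on the layer, the features in block $t$ and their derivatives depend only on the colour in round $t$. They do not change when each signature is replaced by its unit vector. From now on we therefore index by colours $a,b$, of which each layer has at most $n$.

We have $u^1_a=a$ and $u^j=\mathcal A^jh^{j-1}$. At node-wise layers $\mathcal A^j$ is the identity. At aggregation layers,
$$(\mathcal A^jx)_a=\operatorname{concat}_r\sum_ba(r,b)\,x_b,$$
and so
$$\langle(\mathcal A^jx)_a,(\mathcal A^jy)_a\rangle=\sum_r\sum_{b,b'}a(r,b)\,a(r,b')\,\langle x_b,y_{b'}\rangle.\tag{4}$$
Since $|a|=1$, the value $|(\mathcal A^jx)_a|^2$ lies between the extreme eigenvalues of the Gram matrix of $(x_b)_b$. In particular $|(\mathcal A^jx)_a|\le|x|$ and $\|\mathcal A^j\|\le\sqrt n$.

**Derivatives.** Define
$$E^j=\sqrt{m/\chi}\ \operatorname{diag}_a\dot\phi(z_a^j),\qquad V^j=m^{-1/2}(I\otimes W^j)\mathcal A^j.$$
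For a parameter direction $U=(U^j)_j$, put $\zeta^j=\chi^{-(j-1)/2}\partial_Uz^j$ and $\xi^j=\sqrt m\,\chi^{-j/2}\partial_Uh^j$. The chain rule becomes
$$\xi^j=E^j\zeta^j,\qquad\zeta^j=V^j\xi^{j-1}+\chi^{-(j-1)/2}(U^ju_a^j)_a,$$
where the term with $V^j$ is absent for $j=1$.

Stack these vectors into $y=(\zeta^1,\xi^1,\dots,\xi^D,\zeta^{D+1})$. Then $y=\mathbf My+\Gamma U$. The strictly lower triangular matrix $\mathbf M$ contains the blocks $E^j$ and $V^j$, and $\Gamma U$ contains the terms in $U$. With $T=(I-\mathbf M)^{-1}$ and $\Pi$ the projection onto $\zeta^{D+1}$,
$$y=T\Gamma U,\qquad J=\chi^{D/2}\,\Pi T\Gamma.\tag{5}$$
Unless stated otherwise, all quantities are evaluated at $\theta_0$.

### A.2 One Random Layer

For standard Gaussians $z,z'$ with correlation $\rho$, we have $\operatorname{Var}\sigma(z)=1/(2\chi)$. By the formula of Cho and Saul (2009), the correlation of $\sigma(z)$ and $\sigma(z')$ is
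$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1}{\pi-1}.$$

**Lemma A.1.** Let $W$ be a standard Gaussian matrix with $m$ rows. Fix unit vectors $u,u'$ with $\rho=\langle u,u'\rangle$, and put $h=\phi(Wu)$ and $h'=\phi(Wu')$. With overwhelming probability:

(i) $|P\sigma(Wu)|^2=(1+O(\varepsilon))\frac m{2\chi}$ and $\langle h,h'\rangle=\kappa(\rho)+O(\varepsilon(1-\rho))$.

Fix also unit vectors $e\perp u$ and $e'\perp u'$, and put $x=\dot\phi(Wu)We$ and $x'=\dot\phi(Wu')We'$. With overwhelming probability:

(ii) $|x|^2=\chi+O(\varepsilon)$.

(iii) Up to errors $O(\varepsilon+\sqrt{|\rho|})$,
$$\langle x,x'\rangle=\frac\chi2\langle e,e'\rangle+\frac\chi\pi\langle e,u'\rangle\langle e',u\rangle,\qquad\langle x,h'\rangle=\frac\chi2\langle e,u'\rangle.$$

*Proof.* We use Bernstein's inequality (Vershynin, 2018, Chapter 2) in the following form. Suppose two functions of a row of $W$ have sub-Gaussian norms at most $\alpha$ and $\beta$. With overwhelming probability, their empirical means have errors $O(\varepsilon\alpha)$ and $O(\varepsilon\beta)$, and their empirical mixed moment and covariance have error $O(\varepsilon\alpha\beta)$. Write $z,z',g,g'$ for the entries of $Wu,Wu',We,We'$ in one row.

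(i) The first claim is concentration of the empirical variance. Put $y=\sqrt{2\chi/m}\,P\sigma(Wu)$ and define $y'$ likewise. Then
$$2-2\langle h,h'\rangle=\frac{|y-y'|^2-(|y|-|y'|)^2}{|y||y'|}.$$
The variable $\sigma(z)-\sigma(z')$ has sub-Gaussian norm $O(\sqrt{1-\rho})$. Hence $1-\kappa(\rho)=O(1-\rho)$ and $|y-y'|^2=2-2\kappa(\rho)+O(\varepsilon(1-\rho))$. The same variable is uncorrelated with $\sigma(z)+\sigma(z')$, so $|y|^2-|y'|^2=O(\varepsilon\sqrt{1-\rho})$. Since $|y|,|y'|=1+O(\varepsilon)$, the second claim follows.

(ii) The variable $g$ is independent of $z$. Thus $\dot\sigma(z)g$ has mean $0$ and second moment $1/2$, and it is uncorrelated with $\sigma(z)$. The projection in (3) therefore moves $\dot\sigma(Wu)\odot We$ by $O(\varepsilon\sqrt m)$. So $x$ is within $O(\varepsilon)$ of $\sqrt{2\chi/m}\ \dot\sigma(Wu)\odot We$, which gives (ii).

(iii) By the last approximation, the two inner products are within $O(\varepsilon)$ of
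$$2\chi\,\mathbb E[\dot\sigma(z)\dot\sigma(z')gg']\qquad\text{and}\qquad2\chi\,\mathbb E[\dot\sigma(z)g\,\sigma(z')].$$
Suppose first that $\rho=0$. Write $g=\langle e,u'\rangle z'+g_0$ and $g'=\langle e',u\rangle z+g_0'$. The pair $(g_0,g_0')$ is independent of $(z,z')$ and has covariance $\langle e,e'\rangle$. The two expectations are therefore
$$\tfrac14\langle e,e'\rangle+\tfrac1{2\pi}\langle e,u'\rangle\langle e',u\rangle\qquad\text{and}\qquad\tfrac14\langle e,u'\rangle.$$
For general $\rho$, rotate the pair $(u',e')$ by an angle $O(|\rho|)$ so that $u'\perp u$. This changes $z'$ and $g'$ by Gaussians of size $O(|\rho|)$, and it changes $\dot\sigma(z')$ with probability $O(|\rho|)$. By Cauchy-Schwarz, both sides of each formula change by $O(\sqrt{|\rho|})$. ∎

The error in (i) is proportional to $1-\rho$. This is why the width need not grow like $1/\gamma$. Below, Lemma A.1 is always applied conditionally on the earlier layers, with a union bound over layers and pairs of colours.

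### A.3 Gaussian Process (Theorem 3.1)

**Lemma A.2.** With overwhelming probability, $|u_a^j|^2=1+O(n\varepsilon)$ in all layers, and $|P\sigma(z_a^j)|^2=(1+O(n\varepsilon))\frac m{2\chi}$ in all hidden layers. Moreover $\langle h_a^j,h_b^j\rangle=O(\varepsilon)$ for $a\neq b$, from the $(K/2)$-th to the last layer of every block.

*Proof.* We have $\kappa(0)=0$, $\kappa(1)=1$ and $\kappa'(0)=\chi/2<3/4$. Also $\kappa''(\rho)=(\pi-1)^{-1}(1-\rho^2)^{-1/2}$, so all Taylor coefficients of $\kappa$ are nonnegative. Hence $0\le\kappa(\rho)\le\rho(3+\rho)/4$ on $[0,1]$. On $[-1,0]$ we have $0\le\kappa'\le3/4$.

By Lemma A.1(i), a layer sends the correlation $\rho$ of two normalized inputs to a value $\rho^+$ with
$$1-\rho^+\ge1.1\,(1-\rho)\quad\text{if }\rho\ge\tfrac12,\qquad|\rho^+|\le\tfrac78|\rho|+O(\varepsilon)\ \text{ and }\ \rho^+\le\tfrac12\quad\text{if }\rho\le\tfrac12.$$
Suppose the normalized inputs of a block are at least $\gamma/2$ apart. After $O(\log(Q/\gamma))\le K/2$ layers their correlations are $O(\varepsilon)$, and they remain so.

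Block $0$ satisfies this hypothesis. Suppose the conclusion holds at the end of one block. By Gershgorin's theorem, the linear map $a\mapsto u_a$ of the next aggregation has squared singular values $1+O(n\varepsilon)$. Put $\alpha=1/|u_a|$ and $\beta=1/|u_b|$. Then
$$|\alpha a-\beta b|^2=(\alpha-\beta)^2+\alpha\beta|a-b|^2\ge\gamma^2/2,$$
so $|\alpha u_a-\beta u_b|\ge\gamma/2$. This completes the induction and gives the bound on $|u_a^j|$. The bound on $|P\sigma(z_a^j)|$ follows from Lemma A.1(i). ∎

Taking $j=D$ proves Theorem 3.1. On the same event, $\|E^j\|\le2$ and $\|\Gamma\|\le2\sqrt n$.

### A.4 Growth of Derivatives

A family of tangent vectors $x^i=(x_a^i)_a$ at layer $i$ propagates by
$$x_a^j=\dot\phi(z_a^j)W^j(\mathcal A^jx^{j-1})_a,\qquad\text{that is,}\qquad x^j=\sqrt\chi\,E^jV^jx^{j-1}.$$

**Lemma A.3.** Each of the following holds with overwhelming probability.

(a) For a fixed $i$ and a deterministic $x^i$ with $|x^i|=1$, we have $|x_a^j|^2\le2n\chi^{j-i}$ for all $a$ and all $i\le j\le D$.

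(b) For $i\le K/2$, let $U$ be an independent copy of $W^i$ and put $x_a^i=\dot\phi(z_a^i)Uu_a^i$. Then
$$\langle x_a^D,x_b^D\rangle=\chi^{D-i+1}\big(\mathbf 1\{a=b\}+O(1/Q)\big).$$

*Proof.* Put $y=\mathcal A^jx^{j-1}$, and let $y_a^\perp$ be the part of $y_a$ orthogonal to $u_a^j$. Since $\dot\phi(z)z=0$, Lemma A.1(ii) gives
$$|x_a^j|^2=(\chi+O(\varepsilon))\,\frac{|y_a^\perp|^2}{|u_a^j|^2}.\tag{6}$$
Every output of $\dot\phi$ is orthogonal to its own feature. Once a tangent has passed through $\dot\phi$, each node-wise layer therefore multiplies its squared norm by $\chi+O(\varepsilon)$.

Call a block *complete* if, at its $(K/2)$-th layer, the tangents are defined and satisfy $x_a\perp h_a$. In (a), every block that starts after layer $i$ is complete. In (b), every block is complete.

Take a complete block and two colours $a\ne b$ whose tangents at that layer are nonzero. By (6) they stay nonzero within the block. With $\hat x=x/|x|$, put
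$$\tau=|\langle\hat x_a,\hat x_b\rangle|,\qquad\mu=\max\big(|\langle\hat x_a,h_b\rangle|,\ |\langle\hat x_b,h_a\rangle|\big).$$
In the second half of the block, Lemma A.2 gives $\rho=O(\varepsilon)$. By Lemma A.1(ii) and (iii), the values at the next layer satisfy
$$\tau^+\le\frac\tau2+\frac{\mu^2}\pi+O(\sqrt\varepsilon),\qquad\mu^+\le\frac{\sqrt\chi}2\mu+O(\sqrt\varepsilon).$$
Since $\mu\le1$ and $1/\pi+\sqrt\chi/2<0.93$, we obtain
$$\tau^++\mu^+\le0.93\,(\tau+\mu)+O(\sqrt\varepsilon).$$
Hence $\tau,\mu=O(\sqrt\varepsilon)$ at the end of the block. By (4) and Gershgorin's theorem, the following aggregation satisfies
$$\min_b|x_b|^2-Cn\sqrt\varepsilon\max_b|x_b|^2\ \le\ |y_a|^2\ \le\ (1+Cn\sqrt\varepsilon)\max_b|x_b|^2.\tag{7}$$

(a) At most one aggregation after layer $i$ is not preceded by a complete block. It increases the largest squared norm by a factor of at most $n$. By (6), (7) and Lemma A.2,
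$$|x_a^j|^2\le n\chi^{j-i}(1+O(n\sqrt\varepsilon))^D\le2n\chi^{j-i}.$$

(b) Apply Lemma A.1(ii) to the matrix $[W^i,U]$ and the vectors $(u_a^i,0)$ and $(0,u_a^i)$. This gives $|x_a^i|^2=\chi+O(\varepsilon)$.

At each aggregation, (4) and the bound on $\mu$ give $\langle y_a,u_a\rangle=O(n\sqrt\varepsilon)\max_b|x_b|$. Suppose the squared norms of the tangents are within a factor $2$ of each other. By (6) and (7), each new squared norm then lies between $\chi(1-O(n\sqrt\varepsilon))$ times the old minimum and $\chi(1+O(n\sqrt\varepsilon))$ times the old maximum. The accumulated relative error is $O(Dn\sqrt\varepsilon)=O(1/Q)$, so the supposition persists by induction. This proves the case $a=b$. The case $a\ne b$ follows from $\tau=O(\sqrt\varepsilon)$ at the end of the last block. ∎

For $1\le i<j\le D+1$, the block of $T$ from $\xi^i$ to $\zeta^j$ is
$$G^{ji}=V^j\,(E^{j-1}V^{j-1})\cdots(E^{i+1}V^{i+1}).$$
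For $j\le i$ this block is zero.

**Lemma A.4.** Except with negligible probability, $\|T\|\le\Lambda:=Q^{22}$, and every submatrix of every $G^{ji}$ with at most $m^{3/4}$ rows and at most $m^{3/4}$ columns has negligible norm.

*Proof.* Fix unit vectors $x,y$ and propagate $x^i=x$. Then
$$\langle y,G^{ji}x\rangle=m^{-1/2}\chi^{-(j-1-i)/2}\sum_ay_a^TW^j(\mathcal A^jx^{j-1})_a.$$
Given the earlier layers, this is a centered Gaussian. When the bound of Lemma A.3(a) holds at layer $j-1$, its variance is at most $2n^3/m$. Therefore
$$\mathbb P\Big(|\langle y,G^{ji}x\rangle|>\lambda\sqrt{2n^3/m}\Big)\le2e^{-\lambda^2/2}+\mathrm{poly}\cdot e^{-c\varepsilon^2m}.\tag{8}$$

Let $s=\alpha m$ be an integer with $m^{-1/4}\le\alpha\le Q^{-18}$. For each set of $s$ coordinates, choose a $1/4$-net of the unit vectors supported there. Use all coordinates if there are fewer than $s$. The nets have total size at most
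$$(9en/\alpha)^{\alpha m}\le e^{5m\sqrt{n\alpha}}.$$
The norm of a submatrix is at most twice the maximum of its bilinear form over these nets.

Apply (8) with $\lambda^2=30m\sqrt{n\alpha}$. The union bound over pairs of net points succeeds because $10\sqrt{n\alpha}\le10Q^{-8.5}\le c\varepsilon^2/2$. So all submatrices with at most $s$ rows and columns have norm at most $16n^2\alpha^{1/4}$.

The choice $s=\lceil m^{3/4}\rceil$ proves the second claim. For $s=\lfloor Q^{-18}m\rfloor$ the bound is at most $1$. Splitting the rows and the columns into at most $Q^{20}$ groups of size at most $s$ gives $\|G^{ji}\|\le Q^{20}$.

Every nonzero block of $T$ is an identity, some $E^j$, or some $G^{ji}$ multiplied by at most two of the $E^j$. Hence $\|T\|\le4(2D+1)Q^{20}\le\Lambda$. ∎

### A.5 Stability of the Jacobian

**Lemma A.5.** Except with negligible probability, $\chi^{-D/2}\sup_{\theta\in\mathcal B}\|J(\theta)-J(\theta_0)\|$ is negligible, and for all $\theta,\theta'\in\mathcal B$,
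$$F(\theta')-F(\theta)=\int_0^1J\big(\theta+s(\theta'-\theta)\big)(\theta'-\theta)\,ds.\tag{9}$$

*Proof.* Work on the events of Lemmas A.2 and A.4. Given the earlier layers, the entries of each hidden $z_a^j$ are independent Gaussians of variance $1+O(n\varepsilon)$. Except with negligible probability, every such vector has all entries $O(\sqrt{\log m})$, and at most $2m^{2/3}$ entries of absolute value at most $m^{-1/3}$. In particular, the entries of $h_a^j$ are $O(\sqrt{\log m/m})$. The rest of the proof is deterministic.

Put $r_0=25q\sqrt n\Lambda^2$. Call $\theta\in\mathcal B$ *close* if $|z_a^j(\theta)-z_a^j(\theta_0)|\le r_0$ for all $a$ and all $j\le D$. We first treat a close $\theta$, marking its quantities by primes.

*Form of the perturbation.* Each normalizer $|P\sigma(z_a^j)|$ is initially at least $\sqrt m/2$ and changes by at most $r_0$. So the changes in $h_a^j$, $u_a^j$ and $\Gamma$ are negligible, and $\|\Gamma'\|\le3\sqrt n$. Each $V^j$ changes by at most $q\sqrt{n/m}$.

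A gate $\dot\sigma$ can change only if its initial argument has absolute value at most $m^{-1/3}$, or if that argument moves by more than $m^{-1/3}$. Each layer therefore has at most
$$n(2+r_0^2)m^{2/3}\le m^{3/4}$$
changed gates. The restrictions of $h_a^j$ and $\mathbf 1/\sqrt m$ to these coordinates have negligible norm. By (3), the change in $E^j$ is a diagonal matrix of norm at most $2$ supported on these coordinates, plus a matrix of negligible norm. Thus
$$\Delta:=\mathbf M'-\mathbf M=\Delta_0+\Delta_1.$$
Here $\Delta_0$ consists of the sparse diagonal blocks from $\zeta^j$ to $\xi^j$, and $\|\Delta_1\|$ is negligible. In particular $\|\Delta\|\le3$.

*Effect on $T$.* The blocks of $\Delta_0T\Delta_0$ are bounded diagonal multiples of the submatrices in Lemma A.4. The same holds for $\Pi T\Delta_0$, because the output has at most $np\le m^{3/4}$ coordinates. Hence $\|\Delta T\Delta\|$ and $\|\Pi T\Delta\|$ are negligible, and $\|(T\Delta)^2\|\le1/2$. The identity
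$$T'=\big(I-(T\Delta)^2\big)^{-1}(I+T\Delta)\,T$$
gives $\|T'\|\le8\Lambda^2$. Using $T'-T=T\Delta T'$ and (5), we obtain
$$\chi^{-D/2}(J'-J)=(\Pi T\Delta)\,T'\Gamma'+\Pi T(\Gamma'-\Gamma),$$
which has negligible norm.

*Every point of $\mathcal B$ is close.* Along a segment on which no normalizer vanishes, all preactivations are Lipschitz. A Lipschitz function has derivative zero almost everywhere on its zero set. The chain rule with our convention for $\dot\sigma$ therefore holds almost everywhere on the segment.

Follow the segment from $\theta_0$ to $\theta\in\mathcal B$, parametrized by $[0,1]$. As long as its points are close, (5) bounds the speed of each $z_a^j$ by
$$\chi^{D/2}\,\|T'\|\,\|\Gamma'\|\,|\theta-\theta_0|\le24q\sqrt n\Lambda^2<r_0.$$
The normalizers stay bounded away from zero on this part of the segment. By continuity the threshold $r_0$ is never reached, so $\theta$ is close. The same chain rule now gives (9). ∎

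### A.6 Graph Neural Tangent Kernel (Theorem 3.2)

By (5), $\|J(\theta_0)\|\le\mathrm{poly}\cdot\chi^{D/2}$. By Lemma A.5 it therefore suffices to treat $\theta=\theta'=\theta_0$, with error $O(1/Q)$.

Write $JJ^T=\sum_iJ^i(J^i)^T$, where $J^i$ is the derivative with respect to $W^i$. The factor $\chi^{-(i-1)/2}$ in $\Gamma$ gives
$$\|J^i\|\le2\sqrt n\,\Lambda\,\chi^{(D-i+1)/2}.$$
The terms with $i>K/2$ thus have total norm at most $\mathrm{poly}\cdot\chi^{D-K/2}\le\chi^D/Q$.

Fix $i\le K/2$ and let $H_a$ be the derivative of $h_a^D$ with respect to $W^i$. This matrix has $m$ rows and depends only on the hidden weights. By (5) and Lemma A.4, except with negligible probability,
$$\|H_a\|\le2\sqrt n\,\Lambda\,\chi^{D/2}/\sqrt m.\tag{10}$$
Let $w_1,\dots,w_p$ be the rows of $W^{D+1}$. The entry of $J^i(J^i)^T$ at $((a,k),(b,l))$, and the inner product in Lemma A.3(b), are respectively
$$w_k^TH_aH_b^Tw_l\qquad\text{and}\qquad\operatorname{vec}(U)^TH_a^TH_b\operatorname{vec}(U).$$
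Condition on hidden weights that satisfy (10). The two forms have means $\mathbf 1\{k=l\}\operatorname{tr}(H_aH_b^T)$ and $\operatorname{tr}(H_aH_b^T)$. Their matrices have rank at most $m$, so both variances are at most
$$2m\|H_a\|^2\|H_b\|^2\le\mathrm{poly}\cdot\chi^{2D}/m.$$
By Chebyshev's inequality, except with negligible probability, all these forms are within $\chi^Dm^{-1/4}$ of their means. Lemma A.3(b) then shows that the entry equals
$$\chi^{D-i+1}\big(\mathbf 1\{a=b,\ k=l\}+O(1/Q)\big)+O(\chi^Dm^{-1/4}).$$

Sum over $i\le K/2$ and use $\sum_{i\ge1}\chi^{1-i}=\chi/(\chi-1)=\pi$. On colours, $JJ^T/(\pi\chi^D)$ is the identity up to entrywise errors $O(1/Q)$. On nodes, the identity becomes $\Omega^L\otimes I_p$. Since $D$ is large, the total error is at most $1/q$. The failure probability is negligible, and hence also at most $1/q$. ∎

### A.7 Global Convergence (Theorem 3.3)

Work on the event constructed in A.6, which includes (9). Given the hidden weights, each initial output entry is Gaussian with variance at most $1$. With probability at least $1-1/q$, all of them have absolute value at most $3\sqrt{\log q}$. This gives the stated bound on $\mathcal L(\theta_0)$.

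Let $f_k$ be the outputs at step $k$, indexed by colours. Write $\mathcal L(\theta_k)=\Psi(f_k)$, and put $g_k=\nabla\Psi(f_k)$ and $\beta=1/(2N)$. For both losses, $\Psi$ is convex with $N$-Lipschitz gradient.

If $\theta_k\in\mathcal B$, Theorem 3.2 gives
$$|\theta_{k+1}-\theta_k|\le\beta|g_k|\,\chi^{-D/2}.\tag{11}$$
If also $\theta_{k+1}\in\mathcal B$, then (9) and Theorem 3.2 give
$$f_{k+1}=f_k-\beta(I+\Xi_k)g_k,\qquad\|\Xi_k\|\le np/q\le1/4.\tag{12}$$

**(a)** Let $n_a$ be the number of training nodes of colour $a$, and $\bar y_a$ their mean label. The excess loss is
$$e_k=\frac12\sum_{a:\,n_a>0}n_a|f_{k,a}-\bar y_a|^2,$$
so $2e_k\le|g_k|^2\le2Ne_k$. Whenever (12) holds, smoothness gives
$$e_{k+1}\le e_k-\beta\Big(\frac34-\frac{25}{64}\Big)|g_k|^2\le e_k-\frac\beta4|g_k|^2\le\Big(1-\frac1{4N}\Big)e_k.$$
It also gives $\sqrt{e_k}-\sqrt{e_{k+1}}\ge\beta|g_k|/6$.

Suppose $\theta_0,\dots,\theta_k\in\mathcal B$. By (11), the first $k$ steps have total length at most $6\sqrt{e_0}\,\chi^{-D/2}$, and the next has length at most $\sqrt{e_0}\,\chi^{-D/2}$. For large $C_2$ we have $7\sqrt{e_0}\le q$. Hence $\theta_{k+1}\in\mathcal B$, and induction proves (a). The path has finite length, so the iterates converge.

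**(b)** For cross-entropy, $|\nabla\Psi|\le\sqrt{2Nn}$ everywhere. Thus $\beta|g_k|\le\sqrt n$, and by (11) the first $k=\lceil\sqrt q\rceil$ steps stay in $\mathcal B$.

Let $\tilde f_k$ be exact Gradient Descent on $\Psi$, with step size $\beta$ and starting point $f_0$. Its update map is nonexpansive, so (12) gives $|f_k-\tilde f_k|\le kn^{3/2}p/q$. For every $f^*$, the standard bound for smooth convex functions reads $\Psi(\tilde f_k)\le\Psi(f^*)+|f_0-f^*|^2/(2\beta k)$. Therefore
$$\Psi(f_k)\le\Psi(f^*)+\frac{N|f_0-f^*|^2}k+\frac{2kn^{5/2}p}q.$$

Let $\hat p_a$ be the empirical label distribution of colour $a$, taken uniform if $n_a=0$. Put $\alpha=\delta/(4n)$ and $f_a^*=\log((1-\alpha)\hat p_a+\alpha/p)$, entrywise. Then $\Psi(f^*)\le\mathcal L^*+\delta/3$, and all entries of $f_0-f^*$ are $O(\log q)$. For large $C_2$, each of the two remaining terms is at most $\delta/3$. ∎

### A.8 Corollaries 3.5 and 3.6

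*Proof of Corollary 3.5.* The event used in A.7 depends only on $\theta_0$. On it, the limiting output on a colour with $s\ge1$ training nodes is their mean label. Given $s$, its mean squared distance from the mean of the whole colour class is at most $1/(4s)\le1/(s+1)$. For $s=0$, clipping gives the same bound $1/(s+1)$.

For a class of size $n'$, the count $s$ is binomial and $\mathbb E\frac1{s+1}\le\frac1{\nu(n'+1)}$. Each class therefore adds at most $1/\nu$ to the excess squared error. The complement of the event contributes at most $2/q$ to the normalized error, however $\hat F\in[0,1]^n$ is defined there. ∎

*Proof of Corollary 3.6.* Apply Theorem 3.2 to the network truncated after each block $t$. Its ball has radius $q\chi^{-(t+1)K/2}\ge q\chi^{-D/2}$. After scaling, its kernel is $\pi\chi^D\,\Omega^t\otimes I_p$, up to entrywise errors $\pi\chi^D/q$.

At initialization, a cross term between two readouts is a bilinear form in independent Gaussian rows. Given the hidden weights it has mean zero. The bound (10) holds for each truncated network, and also for the derivative with respect to all hidden weights at once. The scaled cross term therefore has variance at most $\mathrm{poly}\cdot\chi^{2D}/m$. By Chebyshev's inequality and Lemma A.5, except with negligible probability, all cross terms are negligible multiples of $\chi^D$ throughout $\mathcal B$. A union bound completes the proof. ∎
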